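# The Price of Slow Mixing in Estimating the Order of a Non-Parametric Hidden Markov Model from an Integral Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order $L$ of a non-parametric hidden Markov model can be estimated by thresholding the singular values of an empirical integral operator. Let $\sigma$ be a lower bound on the last non-zero singular value, and $t$ an upper bound on the mixing time of the hidden chain. The available guarantee uses a threshold that depends on the unknown mixing time, and needs about $t/\sigma^2$ observations. This paper determines what the mixing time really costs. Overestimation is controlled by an explicit threshold that is valid for every hidden process, Markov or not. For orders at most $\bar L$, the sample size needed with the best deterministic threshold is, up to constants,
$$\frac{\sqrt t}{\sigma^2}+\Big(\frac{\bar L t}{\sigma^2}\Big)^{2/3}+\frac{t\ln \bar L}{\sigma}.$$
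The factor multiplying $\sigma^{-2}$ is thus $t^{1/2}$ for bounded orders and $t^{2/3}$ for unrestricted orders. For bounded orders, this loss can be avoided by other estimators. If the mean sojourn time in each state is at least $m\ge1$, the minimax sample size is of order $1/(m\sigma^2)+t/\sigma$, and it is attained by counting eigenvalues of operators built on mini-batches.

## 1. Introduction

In a finite-state hidden Markov model (HMM), an unobserved Markov chain $(X_i)$ on $\{1,\dots,L\}$ selects at each time which of $L$ emission distributions generates the observation $Y_i$. The order $L$ has to be chosen before the other parameters can be fitted. In applications such as animal tracking at high frequency, the hidden chain moves slowly compared with the sampling rate. This paper asks how much harder this makes the estimation of $L$.

For parametric emissions, order selection is a non-regular problem in which the likelihood ratio statistic may diverge (Gassiat and Keribin, 2000). Consistent estimators have been obtained from penalized likelihoods (Gassiat and Boucheron, 2003) and marginal likelihoods (Chen et al., 2025). Minimax results on the order are recent: Gassiat and Naulet (2026) treat independent samples from Gaussian mixtures.

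Non-parametric HMMs are identifiable when the transition matrix has full rank and the emissions are linearly independent (Gassiat et al., 2016), or merely distinct (Alexandrovich et al., 2016). Lehéricy (2019) gave two consistent estimators of the order, one by least squares and one spectral. Abraham et al. (2021, 2023) described the limits of parameter estimation for two-state models close to independence.

Our starting point is Du Roy de Chaumaray et al. (2024), who adapted to HMMs the method of Kwon and Mbakop (2021). They identify $L$ with the rank of an integral operator $T$ and threshold the singular values of its empirical version $\hat T$. Their analysis goes through $\|\hat T-T\|_{HS}$, which can be of order $(t_{\rm mix}/n)^{1/2}$. Their threshold therefore contains the unknown mixing time $t_{\rm mix}$, and is calibrated in practice by a K-means heuristic. Their guarantee of recovery requires $n\gtrsim t_{\rm mix}/\sigma_L(T)^2$.

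We show that the distance from $\hat T$ to $T$ is the wrong measure of difficulty. Slow mixing moves $\hat T$ along a family of operators of rank at most $L$, so it cannot create a spurious state (Theorem 1). It can hide a true state, because the last singular value may collapse along this family. Theorem 2 gives the exact size of this effect. Theorems 3 and 4 then give the minimax sample size for bounded orders. At a fixed confidence level, and with the notation of the abstract, the results are as follows.

| Procedure and setting | Sample size |
|---|---|
| Thresholding, previous sufficient condition | $t/\sigma^2$ |
| Thresholding, unrestricted order (sharp) | $t^{2/3}/\sigma^2+t\ln(1/\sigma)/\sigma$ |
| Thresholding, bounded order (sharp) | $t^{1/2}/\sigma^2+t/\sigma$ |
| Minimax, bounded order | $1/\sigma^2+t/\sigma$ |
| Minimax, bounded order, mean sojourns at least $m$ | $1/(m\sigma^2)+t/\sigma$ |

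Several ingredients have precedents. Projecting on the null space of the population matrix is classical in rank testing (Robin and Smith, 2000). Sums of squared autocovariances are used to find the dimension of a time series by Bathia et al. (2010) and Lam and Yao (2012). For observed Markov chains, martingale arguments make the cost of mixing additive (Wolfer and Kontorovich, 2021). Our analysis of mini-batches follows the small-ball method of Koltchinskii and Mendelson (2015), which Simchowitz et al. (2018) applied to dependent data. Finally, averaging over blocks is known to exploit persistence in two-state Gaussian HMMs, for mean estimation (Zhang and Weinberger, 2022; Karagulyan and Ndaoud, 2024) and for clustering (Kaddouri and Ndaoud, 2026). To our knowledge, the sharp dependence of order estimation on the mixing time has not been studied.

Section 2 introduces the operators. Section 3 analyses the thresholding estimator. Section 4 presents the mini-batch estimators and the minimax results. Section 5 covers computation and Section 6 concludes. The proofs are in the Appendix.

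## 2. Order of a HMM and reweighted integral operators

### 2.1 Hidden Markov model

We observe $Y_1,\dots,Y_{n+1}\in\mathbb R^d$, with $n\ge1$. The results on overestimation use only the following assumption.

**Assumption 1.** There are variables $X_i\in\{1,\dots,L\}$ and densities $f_1,\dots,f_L$ such that, given $(X_1,\dots,X_i,Y_1,\dots,Y_{i-1})$, the variable $Y_i$ has density $f_{X_i}$.

The hidden process may be semi-Markov, non-stationary or driven by past observations. The other results concern the usual model.

**Assumption 2.** The process $(X_i,Y_i)$ is a stationary HMM with square integrable emission densities. Its transition matrix $A$ is irreducible and aperiodic, with stationary distribution $\pi$.

We write $d(k)=\max_\ell\|A^k(\ell,\cdot)-\pi\|_{TV}$ and $t_{\rm mix}=\min\{k:d(k)\le1/4\}$.

### 2.2 Integral operators

Fix a non-zero kernel $K_h\in L^2(\mathbb R^d)$. Put $\phi(y)=K_h(\cdot-y)/\|K_h\|_2$ and $\phi_i=\phi(Y_i)$. With the convention $(a\otimes b)v=\langle b,v\rangle a$, let
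$$T=\mathbb E[\phi_2\otimes\phi_1],\qquad \hat T=\frac1n\sum_{i=1}^n\phi_{i+1}\otimes\phi_i .$$
These are the smoothed operators of Du Roy de Chaumaray et al. (2024), divided by $\|K_h\|_2^2$. Our upper bounds use only the fact that $\phi$ takes values in the unit sphere of a separable Hilbert space. They therefore also cover circular and mixed-type data.

Let $\mu_\ell=\int\phi f_\ell$, $\nu_\ell=\sum_jA[\ell,j]\mu_j$ and $V=\mathrm{span}(\mu_1,\dots,\mu_L)$. For $w\in\mathbb R^L$, define the reweighted operator
$$T(w)=\sum_{\ell=1}^Lw_\ell\,\nu_\ell\otimes\mu_\ell ,$$
so that $T=T(\pi)$. Its singular values are denoted by $\sigma_1(T(w))\ge\sigma_2(T(w))\ge\cdots$. When the Fourier transform of $K_h$ does not vanish, $\sigma_L(T)>0$ if and only if $A$ has full rank and the emissions are linearly independent. All inverses below are taken on $V$.

**Lemma 1.** *Under Assumption 2, suppose that $\sigma_L(T)\ge\sigma>0$. Then $\min_\ell\pi_\ell\ge\sigma$, and hence $L\le1/\sigma$. Moreover, for every $w$ with positive entries,*
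$$\frac1{\sigma_L(T(w))}\le\frac1\sigma+\frac1{\sigma^2}\Big(\|T(w)-T\|+\sum_{\ell=1}^L\frac{(w_\ell-\pi_\ell)^2}{w_\ell}\Big).\tag{1}$$

### 2.3 Estimator of the order and its risk

Let $r_\ell(\hat T)=[\sum_{j\ge\ell}\sigma_j^2(\hat T)]^{1/2}$. This is the Hilbert–Schmidt distance from $\hat T$ to the operators of rank less than $\ell$. The thresholding estimator is
$$\hat L(\tau)=\mathrm{card}\{\ell:r_\ell(\hat T)>\tau\}.$$

Let $\mathcal H=\mathcal H(\sigma,t,\bar L,m)$ be the set of models that satisfy Assumption 2 and
$$L\le\bar L,\qquad\sigma_L(T)\ge\sigma,\qquad t_{\rm mix}\le t,\qquad\min_\ell A[\ell,\ell]\ge1-1/m .$$
The last condition says that every mean sojourn time is at least $m$. It is void for $m=1$. By Lemma 1, the first condition is void for $\bar L=\lfloor1/\sigma\rfloor$. The risk of an estimator is
$$\mathcal R_n(\hat L)=\sup_{\mathcal H}\mathbb P(\hat L\ne L).$$

Throughout, $t$ and $\bar L$ are integers, and
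$$m\ge1,\qquad t\ge4m,\qquad4\le\bar L\le1/\sigma,\qquad\sigma\le\sigma_0,$$
where $\sigma_0\le 1/16$ is a small numerical constant. The condition $t\ge4m$ is mild, since $t_{\rm mix}\ge m/4$ whenever $L\ge2$. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

## 3. Properties of the thresholding estimator

### 3.1 Overestimation

**Theorem 1.** *Let $0<\alpha<1$ and $\tau_\alpha=\sqrt{2\ln(2/\alpha)/n}$. Under Assumption 1,*
$$\mathbb P(\hat L(\tau_\alpha)>L)\le\alpha.$$

Thus $\hat L(\tau_\alpha)$ is a lower confidence bound for the order that needs no calibration. In our normalization, the threshold of Du Roy de Chaumaray et al. (2024) is
$$n^{-1/2}\Big[\big(36\tfrac{n+1}{n}t_{\rm mix}\ln(1/\alpha)\big)^{1/2}+(9+8t_{\rm mix})^{1/2}\Big].$$
The chain in their simulations has $t_{\rm mix}=3$. For $\alpha=0.05$, this threshold is about $23.7/\sqrt n$, whereas $\tau_\alpha\approx2.72/\sqrt n$.

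### 3.2 The exact sample size

Theorem 1 might suggest that the mixing time matters only through the time needed to visit every state. The next result shows that this is false. Let
$$N_{\rm thr}=\frac{\sqrt t}{\sigma^2}+\Big(\frac{\bar Lt}{\sigma^2}\Big)^{2/3}+\frac{t\ln\bar L}{\sigma}.$$

**Theorem 2.** *Let $m=1$.*

*(i) For each $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending only on $\alpha$, such that $n\ge C_\alpha N_{\rm thr}$ implies $\mathcal R_n(\hat L(\tau_{\alpha/2}))\le\alpha$.*

*(ii) There are numerical constants $c,\alpha_0>0$ such that $n\le cN_{\rm thr}$ implies $\mathcal R_n(\hat L(\tau))\ge\alpha_0$ for every $\tau\ge0$.*

Part (ii) holds for every kernel and bandwidth, and $\tau$ may depend on $(n,\sigma,t,\bar L)$. Knowing the mixing bound $t$ therefore gains at most a constant factor over the threshold of Theorem 1.

Informally, the mechanism is the following. Let $\hat\pi$ be the empirical distribution of the hidden states. The operator $\hat T$ lies within $O(n^{-1/2})$ of $T(\hat\pi)$, whatever the mixing time. Replacing $\pi$ by $\hat\pi$ can change a block of $T$ as follows:
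$$\begin{pmatrix}0&\sigma\\ \sigma&0\end{pmatrix}\longrightarrow\begin{pmatrix}z&\sigma\\ \sigma&0\end{pmatrix},\qquad |z|\asymp\sqrt{t/n}.$$
For $|z|\gg\sigma$, the smaller singular value falls to about $\sigma^2/|z|$. It is lost in the noise when $n\ll\sqrt t/\sigma^2$. With many states, the chi-square term in (1), of order $Lt/n$, can dominate $z$. This produces the exponent $2/3$.

## 4. Mini-batch estimators and minimax results

### 4.1 Non-asymptotic results

We first give a lower bound that holds for every procedure.

**Theorem 3.** *Let $0<\alpha\le1/100$. If some estimator satisfies $\mathcal R_n(\hat L)\le\alpha$, then*
$$n\ge c\Big(\frac{\ln(1/\alpha)}{m\sigma^2}+\frac{t\ln(\bar L/\alpha)}{\sigma}\Big).$$

Two estimators are used to match this bound. The first prevents the collapse described above, by squaring the operators of several mini-batches before averaging them. For $B\le n$, let $b=\lfloor n/B\rfloor$, let $I_s=\{(s-1)b+1,\dots,sb\}$, and define
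$$\hat T_s=\frac1b\sum_{i\in I_s}\phi_{i+1}\otimes\phi_i,\qquad\hat G_B=\frac1B\sum_{s=1}^B\hat T_s\hat T_s^* .$$
Count the eigenvalues of $\hat G_B$ that exceed $9/b$. The estimator $\hat L^G_\alpha$ is the largest such count over the powers of two $B\in[\ln(2/\alpha),n]$. It is zero if there is no such $B$.

The second estimator exploits long sojourns. For $k\ge2$, take $B=\lfloor n/k\rfloor$ consecutive blocks $I_s$ of length $k$, and define
$$\hat U_k=\frac1{Bk(k-1)}\sum_{s=1}^B\ \sum_{i,i'\in I_s,\ i\ne i'}\phi_i\otimes\phi_{i'} .$$
The estimator $\hat L^U_{\alpha,k}$ is the number of eigenvalues of $\hat U_k$ that exceed
$$\frac{14}{k-1}\sqrt{\frac{\ln(2/\alpha)}B}.$$
It is zero if $B<\ln(2/\alpha)$. This threshold is of order $(nk)^{-1/2}$, which can be far smaller than the fluctuations of $\hat U_k$. It is valid because only positive eigenvalues are counted, so that only the restriction of the quadratic form to $V^\perp$ has to be controlled.

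**Theorem 4.** *Let $0<\alpha\le1/2$.*

*(i) Under Assumption 1, $\mathbb P(\hat L^G_\alpha>L)\le\alpha$ and $\mathbb P(\hat L^U_{\alpha,k}>L)\le\alpha$.*

*(ii) For every model in $\mathcal H$, $\mathbb P(\hat L^G_\alpha<L)\le\alpha$ as soon as*
$$n\ge C\big(L+\ln(1/\alpha)\big)\Big(\frac1{\sigma^2}+\frac t\sigma\Big).$$

*(iii) For every model in $\mathcal H$ and $2\le k\le m/80$, $\mathbb P(\hat L^U_{\alpha,k}<L)\le\alpha$ as soon as*
$$n\ge C\Big(\frac{\ln(1/\alpha)}{k\sigma^2}+\frac{t\ln(L/\alpha)+L}\sigma\Big).$$

Apply Theorem 4 at level $\alpha/2$, using (ii) when $m<160$ and (iii) with $k=\lfloor m/80\rfloor$ otherwise. Together with Theorem 3, this gives the following result.

**Corollary 1.** *Let $\alpha\le1/100$, and let $n^*$ be the smallest $n$ for which some estimator has risk at most $\alpha$. Up to factors depending only on $\bar L$,*
$$n^*\asymp\Big(\frac1{m\sigma^2}+\frac t\sigma\Big)\ln\frac1\alpha .$$
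*If $m\ge160$ and $\bar L\le t$, the bound of Theorem 3 is sharp up to a numerical factor.*

The estimators can be combined into
$$\hat L^\star_\alpha=\max\Big\{\hat L(\tau_{\alpha/4}),\ \hat L^G_{\alpha/4},\ \max_{j\ge1}\hat L^U_{\alpha/(4j^2),\,2^j}\Big\},$$
which uses none of $\sigma$, $t$, $\bar L$ and $m$. By a union bound, it overestimates $L$ with probability at most $\alpha$ under Assumption 1. Taking $2^j\in(m/160,m/80]$ when $m\ge160$ shows that $\hat L^\star_{\alpha/2}$ attains the sample size of Corollary 1, with $\ln(1/\alpha)$ replaced by $\ln(1/\alpha)+\ln\ln(3m)$.

### 4.2 Asymptotic results

Fix $\bar L$ and a small $\alpha$, and let $t$ grow with $n$, with $t=o(n)$. The smallest $\sigma$ for which the order can be recovered is of order

- $t^{1/4}n^{-1/2}+t/n$ for thresholding, with $m=1$;
- $n^{-1/2}+t/n$ for the best estimator, with $m=1$;
- $(nt)^{-1/2}+t/n$ for the best estimator, with $m\asymp t$.

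For the best estimator, mixing times up to $\sqrt n$ thus cost nothing. When slow mixing is caused by long sojourns, it even helps. The problem is then easiest at $t\asymp n^{1/3}$, where singular values of order $n^{-2/3}$ can be detected.

## 5. Computing the eigenvalues

Let $\mathbf W[i,i']=\langle\phi_i,\phi_{i'}\rangle$. For the Gaussian kernel, this equals $\exp(-|Y_i-Y_{i'}|^2/4h^2)$. Each empirical operator above has the form $\sum_{i,i'}\mathbf C[i,i']\,\phi_i\otimes\phi_{i'}$. As in Kwon and Mbakop (2021), its non-zero singular values are those of the matrix $\mathbf W^{1/2}\mathbf C\mathbf W^{1/2}$. The same holds for its eigenvalues when $\mathbf C$ is symmetric.

For $\hat T$ and $\hat U_k$, the matrix $\mathbf C$ is read from the definition. For $\hat G_B$, one has $\mathbf C[i+1,i'+1]=\mathbf W[i,i']/(Bb^2)$ when $i$ and $i'$ lie in the same batch, and the other entries are zero.

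## 6. Conclusion

The mixing time plays no part in overestimating the order. It multiplies the sample size of the thresholding estimator by a fractional power of $t$. For bounded orders, it enters the minimax sample size only through the additive term $t/\sigma$.

The results have three limits. Theorem 2(ii) concerns deterministic thresholds, so it does not cover the K-means calibration. The minimax dependence on $\bar L$ is not determined in general, and in particular not for $m=1$. Finally, the constants have not been optimized, and we make no claim about performance in simulations.

## Appendix A. Preliminary results

The lemmas of this section are proved in Appendix C. Let $\mathcal F_i$ be the $\sigma$-field generated by $(X_j,Y_j)_{j\le i}$, and let $Q$ be the orthogonal projection on $V^\perp$. Under Assumption 1,
$$\mathbb E[Q\phi_i\mid\mathcal F_{i-1}]=\mathbb E[Q\mu_{X_i}\mid\mathcal F_{i-1}]=0.\tag{2}$$
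Under Assumption 2, we use the decomposition
$$\phi_{i+1}\otimes\phi_i-\nu_{X_i}\otimes\mu_{X_i}=(\phi_{i+1}-\nu_{X_i})\otimes\phi_i+\nu_{X_i}\otimes(\phi_i-\mu_{X_i}).\tag{3}$$
Each term on the right is a martingale difference sequence with Hilbert–Schmidt norm at most 2.

Define $M:V\to L^2(\pi)$ by $(Mv)(\ell)=\langle v,\mu_\ell\rangle$, so that $M^*u=\sum_\ell\pi_\ell u(\ell)\mu_\ell$. Let $A$ act on functions, and let $\Omega_w$ be multiplication by $w/\pi$. Then, on $V$,
$$T(w)^*=M^*\Omega_wAM.\tag{4}$$
We write $w(g)=\sum_\ell w_\ell g(\ell)$, and $\hat\pi$ for the empirical distribution of $X_1,\dots,X_n$.

**Lemma 2.** *Let $(\xi_i)$ be martingale differences in a separable Hilbert space, with $\|\xi_i\|\le1$. Let $I_1,\dots,I_B$ be consecutive blocks of length $b$, and put $Z_s=b^{-1}\|\sum_{i\in I_s}\xi_i\|^2$.*

*(a) For $u>0$, $\mathbb P(Z_1\ge u)\le2e^{-u/2}$.*

*(b) $\mathbb P(\sum_sZ_s>9B)\le e^{-B}$.*

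*(c) For $0<x\le B$,*
$$\mathbb P\Big(\Big\|\frac1b\sum_s\sum_{i\ne i'\in I_s}\xi_i\otimes\xi_{i'}\Big\|_{HS}>14\sqrt{Bx}\Big)\le2e^{-x}.$$

**Lemma 3.** *Under Assumption 2, let $t_{\rm mix}\le t\le n$, and let $\mathcal E_n$ be the event that $|\hat\pi_\ell-\pi_\ell|\le\pi_\ell/2$ for all $\ell$. For every set of states $E$ and every state $\ell$,*
$$\mathrm{Var}\,\hat\pi(E)\le\frac{4t\pi(E)}n,\qquad\mathbb E\|T(\hat\pi)-T\|_{HS}^2\le\frac{8t}n,\qquad\mathbb E\Big[\mathbf 1_{\mathcal E_n}\frac{(\hat\pi_\ell-\pi_\ell)^2}{\hat\pi_\ell}\Big]\le\frac{8t}n .$$
*Moreover, $\mathbb P(\mathcal E_n^c)\le2L\exp(-cn\min_\ell\pi_\ell/t)$.*

**Lemma 4.** *Under Assumption 2, let $t_{\rm mix}\le t$ and $|g|\le1$. Put $Z=\sum_{i=1}^b(g(X_i)-\pi(g))$.*

*(a) $\|Z\|_4\le C(\|Z\|_2+t)$.*

*(b) There is a numerical constant $p_0>0$ such that, if $\pi(g)\ge\sigma$ and $b\ge t/\sigma$, then*
$$\mathbb P\Big(\frac1b\sum_{i=1}^bg(X_i)\ge\frac\sigma2\Big)\ge p_0.$$

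**Lemma 5.** *For a model in $\mathcal H$ with $m\ge6$, every unit vector $v\in V$ satisfies*
$$\gamma(v):=\sum_\ell\pi_\ell\langle v,\mu_\ell\rangle^2\ge\sigma/2.$$

The lower bounds use *finite-alphabet models*. In these, the observations are letters and $\phi$ maps the letters to orthonormal vectors.

**Lemma 6.** *Consider a finite-alphabet model with $\sigma_L(T)\ge2\sigma$, whose hidden chain satisfies the constraints of $\mathcal H$. Let $0<\delta\le\sigma$. Each letter can be replaced by a point of $\mathbb R^d$ plus independent noise, in a way that depends only on the alphabet, $K_h$ and $\delta$, so that the resulting model belongs to $\mathcal H$ and every $r_\ell(\hat T)$ changes by at most $\delta$, surely.*

An estimator for the new model is a randomized estimator for the finite-alphabet model. It is therefore enough to prove Theorem 3 for finite-alphabet models with $\sigma_L(T)\ge2\sigma$.

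## Appendix B. Proofs of the main results

### Proof of Lemma 1

The operator $T-\pi_\ell\,\nu_\ell\otimes\mu_\ell$ has rank less than $L$, so $\sigma\le\pi_\ell$.

Since $T$ has rank $L$, both $(\mu_\ell)$ and $(\nu_\ell)$ are bases of $V$. Let $(\mu^\ell)$ be the dual basis of $(\mu_\ell)$. Then $T(w)\mu^\ell=w_\ell\nu_\ell$. Evaluating both sides at each $\nu_\ell$ gives
$$T(w)^{-1}=T^{-1}\,T(\pi^2/w)\,T^{-1}.$$
Now substitute the entrywise identity
$$\pi^2/w=\pi-(w-\pi)+(w-\pi)^2/w.\tag{5}$$
Inequality (1) follows from the linearity of $w\mapsto T(w)$ and from $\|\nu_\ell\otimes\mu_\ell\|\le1$. ∎

### Proof of Theorem 1

The operator $(I-Q)\hat T$ has rank at most $L$. Hence $r_{L+1}(\hat T)\le\|Q\hat T\|_{HS}$. By (2), $nQ\hat T=\sum_iQ\phi_{i+1}\otimes\phi_i$ is a sum of martingale differences with Hilbert–Schmidt norm at most 1. Apply Lemma 2(a) with $b=n$ and $u=2\ln(2/\alpha)$. ∎

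### Proof of Theorem 3

We prove this theorem now because it is used for Theorem 2(ii).

*Two close states.* Let $(X_i)$ be the symmetric chain on $\{\pm1\}$ with $\mathbb E[X_{i+1}|X_i]=\lambda X_i$, where $\lambda=2^{-1/m}$. It satisfies the sojourn constraint, and $t_{\rm mix}\le\lceil m\rceil\le t$. Let the letters $\omega_i\in\{\pm1\}$ satisfy $\mathbb E[\omega_i|X_i]=\epsilon X_i$, with $\epsilon^2=8\sigma$.

In a suitable orthonormal basis, $\phi_i=(1,\omega_i)/\sqrt2$. Hence $T=\frac12\mathrm{diag}(1,\lambda\epsilon^2)$ and $\sigma_2(T)\ge2\sigma$. Call this model $P_1$. Let $P_0$ be the model of order one with uniform letters, for which $\sigma_1(T)=1/2$.

If $X'$ is an independent copy of $X$, then
$$\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E\prod_{i=1}^{n+1}(1+\epsilon^2X_iX_i').$$
Odd moments of $X$ vanish. For $i_1<\dots<i_{2r}$, we have $\mathbb E[X_{i_1}\cdots X_{i_{2r}}]=\prod_{j}\lambda^{i_{2j}-i_{2j-1}}$. Expanding the product, the right-hand side is therefore at most
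$$\sum_{r\ge0}\frac1{r!}\Big(\epsilon^4\sum_{i<i'}\lambda^{2(i'-i)}\Big)^r\le\exp\frac{(n+1)\epsilon^4}{4^{1/m}-1}\le\exp\big(64(n+1)m\sigma^2\big).$$
By Jensen's inequality, $\mathrm{KL}(P_1,P_0)\le128nm\sigma^2$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Hence $128nm\sigma^2\ge\ln(1/(4\alpha))$.

*Many rare states.* Let $p=4\sigma$ and $J=\min(\bar L-1,\lfloor1/(8\sigma)\rfloor)$, so that $J\ge\bar L/16$. On $\{0,\dots,J\}$, put $\pi_j=p$ for $j\ge1$ and $\pi_0=1-Jp\ge1/2$. Let
$$A=\lambda I+(1-\lambda)\mathbf 1\pi^\top,\qquad\lambda=1-2/t,$$
and let the state itself be observed. Then $d(t)\le e^{-2}$ and $A[\ell,\ell]\ge1-1/m$. Also $T\succeq\lambda\,\mathrm{diag}(\pi)$, so $\sigma_{J+1}(T)\ge2\sigma$. Call this model $P$.

For $j\ge1$, let $E_j$ be the event that $j$ is never visited. Then
$$q:=P(E_j)=(1-p)(1-2p/t)^n\ge\tfrac12e^{-16n\sigma/t},$$
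and, for $j\neq j'$,
$$P(E_j\cap E_{j'})=(1-2p)(1-4p/t)^n\le q^2 .$$
The probability of jumping to $j$ is the same from every other state. Hence $P(\cdot|E_j)$ is a stationary model of the same form with $J$ states. Its stationary law is $\pi$ conditioned on avoiding $j$, and its parameter is $\lambda'=\lambda/(1-2p/t)$. Since $\lambda'\ge\lambda$ and $\lambda'^{\,t}\le e^{-2(1-p)}\le1/4$, it satisfies the same constraints as $P$.

Let $Z=\sum_{j\ge1}\mathbf 1\{E_j,\ \hat L=J\}$. Then $\mathbb EZ\ge(1-\alpha)Jq$ and $\mathbb EZ^2\le Jq+J^2q^2$. The order of $P$ is $J+1$, so the Cauchy–Schwarz inequality gives
$$\alpha\ge P(Z>0)\ge(1-\alpha)^2\frac{Jq}{1+Jq}.$$
Thus $Jq\le2\alpha$, and $16n\sigma/t\ge\ln(\bar L/(64\alpha))$. Since $\bar L/\alpha\ge400$, the last quantity is at least $c\ln(\bar L/\alpha)$. The two bounds together prove the theorem. ∎

### Proof of Theorem 2(i)

By (3) and the orthogonality of martingale differences, $\mathbb E\|\hat T-T(\hat\pi)\|_{HS}^2\le16/n$. Use Lemma 3, the bound $\min_\ell\pi_\ell\ge\sigma$ and Markov's inequality. If $n\ge C_\alpha t\ln\bar L/\sigma$, then with probability at least $1-\alpha/2$ the event $\mathcal E_n$ holds and
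$$\|\hat T-T(\hat\pi)\|\le\frac{a}{\sqrt n},\qquad\|T(\hat\pi)-T\|\le a\sqrt{\frac tn},\qquad\sum_\ell\frac{(\hat\pi_\ell-\pi_\ell)^2}{\hat\pi_\ell}\le\frac{a\bar Lt}n,$$
where $a$ depends only on $\alpha$. On this event, (1) gives
$$\frac1{\sqrt n\,\sigma_L(T(\hat\pi))}\le\frac1{\sigma\sqrt n}+\frac{a\sqrt t}{\sigma^2n}+\frac{a\bar Lt}{\sigma^2n^{3/2}} .$$
For $n\ge C_\alpha N_{\rm thr}$ with $C_\alpha$ large, the right-hand side is less than $(a+\sqrt{2\ln(4/\alpha)})^{-1}$. Weyl's inequality then gives $r_L(\hat T)\ge\sigma_L(\hat T)>\tau_{\alpha/2}$. Theorem 1 controls overestimation. ∎

### Proof of Theorem 2(ii)

Suppose that $\mathcal R_n(\hat L(\tau))<\alpha_0$, where $\alpha_0\le1/100$ is fixed in Step 5. We show that $n>cN_{\rm thr}$. Theorem 3, applied with $\alpha=1/100$, already gives
$$n\ge c\,(\sigma^{-2}+t\ln\bar L/\sigma).\tag{6}$$
In particular, $n$ and $n/t$ exceed any prescribed constant if $\sigma_0$ is small enough.

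**Step 1: the threshold is at least $1/(2\sqrt n)$.** Consider the model $P_0$ of the proof of Theorem 3. As $n\to\infty$, $\sigma_1(\hat T)\to1/2$ in probability, and
$$4\det\hat T=\frac1n\sum_i\omega_i\omega_{i+1}+O_P(1/n).$$
The products $\omega_i\omega_{i+1}$ are independent uniform signs. Hence $\sqrt n\,r_2(\hat T)=\sqrt n|\det\hat T|/\sigma_1(\hat T)$ converges in law to $|\mathcal N(0,1)|/2$. For large $n$, it exceeds $1/2$ with probability at least $0.3$. Lemma 6, with $\delta$ arbitrarily small, then forces $\tau\ge1/(2\sqrt n)$.

**Step 2: a family of models.** Let $J\ge1$. A state is a pair $x=(j,\eta)$, with a label $j\in\{0,\dots,J\}$ and a sign $\eta\in\{\pm1\}$. Thus $L=2J+2$. Put $\rho_0=1/2$ and $\rho_j=1/(2J)$ for $j\ge1$. Let $\beta(j)=-1$ if $j=0$ and $\beta(j)=1$ otherwise. We regard $\beta$, $\eta$ and $\chi=\beta\eta$ as functions of the state.

The label is a Markov chain with kernel $P=\lambda I+(1-\lambda)\mathbf 1\rho^\top$, where $\lambda=1-2/t\ge1/2$. The sign evolves by
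$$\eta_{i+1}=\beta(j_i)\,\eta_i\,\zeta_i,$$
where the $\zeta_i$ are independent signs with mean $1/2$, independent of the labels. The stationary law is $\pi_{(j,\eta)}=\rho_j/2$. Given the labels, the sign after $k$ steps has mean $\pm2^{-k}$. Hence $d(t)\le\lambda^t+2^{-t}\le1/4$.

The functions $1,\eta,\chi$ are orthonormal in $L^2(\pi)$. For a function $f$ of the label, $Af=Pf$ and $A(f\eta)=\frac12\chi\,Pf$. It follows that
$$A\eta=\tfrac12\chi,\qquad A\chi=\tfrac\lambda2\eta,\qquad\|Au\|\ge\tfrac14\|u\|\ \text{ for all }u.\tag{7}$$
The space $\{\eta,\chi\}^\perp$ consists of the functions $f+g\eta$, where $f$ and $g$ depend only on the label and $g\perp1,\beta$. For such $g$, we have $A(g\eta)=\frac\lambda2\beta g\eta$ and $\beta g\perp1,\beta$. So this space is also invariant under $A$.

Let $0<\theta\le1/3$ and $0<\epsilon\le1$. The alphabet consists of a copy of the state space, four letters $a_\pm,b_\pm$, and a blank. From state $x$, the emission probabilities are:

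| Letter | Probability |
|---|---|
| $y$ in the copy | $\frac\theta2[\mathbf 1_{x=y}+\pi_y(1-\chi(x)\chi(y))]$ |
| $a_\pm$ | $\frac\theta2(1\pm\eta(x))$ |
| $b_\pm$ | $\frac\theta2(1\pm\epsilon\chi(x))$ |
| blank | $1-3\theta$ |

**Step 3: the singular values.** Write $u=u_0+u_1\eta+u_2\chi$, with $u_0\perp\eta,\chi$ and $u_1,u_2\in\mathbb R$. The coordinates of $M^*u$ at $y$, $a_\pm$ and $b_\pm$ are respectively
$$\tfrac\theta2\pi_y\big[u_0(y)+\pi(u_0)+u_1\eta(y)\big],\qquad\tfrac\theta2\big[\pi(u_0)\pm u_1\big],\qquad\tfrac\theta2\big[\pi(u_0)\pm\epsilon u_2\big].$$
Define $Du=J^{-1/2}u_0+u_1\eta+\epsilon u_2\chi$. Since $\pi_y\ge1/(4J)$, we obtain $\|M^*u\|\ge\frac\theta4\|Du\|$. Thus $M^*=\Phi D$, where $\Phi:L^2(\pi)\to V$ is a bijection whose singular values are at least $\theta/4$.

By (4), $T^*=\Phi DAD\Phi^*$. The operator $DAD$ equals $\epsilon A$ on $\mathrm{span}(\eta,\chi)$ and $A/J$ on its orthogonal complement. By (7),
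$$\sigma_L(T)\ge\frac{\theta^2}{64}\min(\epsilon,1/J).\tag{8}$$

Next let $e=M^*\chi$, so that $\|e\|^2=\theta^2\epsilon^2/2$. By (7) and the invariance of $\{\eta,\chi\}^\perp$, we have $\langle\chi,A^{-1}u\rangle=\frac2\lambda\langle\eta,u\rangle$ for all $u$. For $w$ with positive entries, (4) then gives
$$\langle e,(T(w)^*)^{-1}e\rangle=\langle\chi,A^{-1}\Omega_w^{-1}\chi\rangle=\frac2\lambda F(w),\qquad F(w):=\sum_x\beta(x)\frac{\pi_x^2}{w_x}.$$
Consequently,
$$\sigma_L(T(w))\,|F(w)|\le\epsilon^2.\tag{9}$$

**Step 4: the fluctuations of $F(\hat\pi)$.** By (5) and $\pi(\beta)=0$, on $\mathcal E_n$ we have
$$F(\hat\pi)=-\hat\pi(\beta)+\Delta_+-\Delta_-,\qquad\Delta_\pm=\sum_{x:\ \beta(x)=\pm1}\frac{(\hat\pi_x-\pi_x)^2}{\hat\pi_x}.\tag{10}$$
Let $\hat\rho$ be the empirical law of the label, and put $\Lambda=\sum_{j\ge1}|\hat\rho_j-\rho_j|$. By Cauchy–Schwarz, $\Delta_+\ge\Lambda^2$. When $J=1$, we also have $|\hat\pi(\beta)|=2\Lambda$.

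Assume that $n\ge Jt$, and let $Z_j=n(\hat\rho_j-\rho_j)$ for $j\ge1$. Since $\lambda^t\ge1/16$,
$$\|Z_j\|_2^2=\rho_j(1-\rho_j)\sum_{i,i'\le n}\lambda^{|i-i'|}\ge\frac{nt}{64J}\ge\frac{t^2}{64}.$$
Lemma 4(a) gives $\|Z_j\|_4\le C\|Z_j\|_2$. By Hölder's inequality, $\|Z_j\|_1\ge\|Z_j\|_2^3/\|Z_j\|_4^2\ge c\|Z_j\|_2$. Hence $\mathbb E\Lambda\ge c\sqrt{Jt/n}$. Lemma 3 gives $\|\Lambda\|_2\le\sqrt{2Jt/n}$. By the Paley–Zygmund inequality, there are numerical constants $c_1,p_1>0$ such that
$$\mathbb P\big(\Lambda\ge c_1\sqrt{Jt/n}\big)\ge p_1.\tag{11}$$

**Step 5: choice of the constants.** The mean squared distance from $\phi_i$ to the vector of the blank letter is $6\theta$. Each of the two terms in (3) therefore has second moment at most $6\theta$, and
$$\mathbb E\|\hat T-T(\hat\pi)\|_{HS}^2\le24\theta/n.$$
Fix a numerical $\theta$ so small that, with probability at least $1-p_1/4$,
$$\|\hat T-T(\hat\pi)\|_{HS}\le1/(8\sqrt n).\tag{12}$$

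Put $\epsilon=128\sigma/\theta^2$, and restrict $J$ to
$$1\le J\le J_*:=\min(\lfloor\bar L/2\rfloor-1,\ \lfloor c_2/\sigma\rfloor).$$
Choose the numerical constant $c_2$ small enough for three conditions to hold:

- $\sigma_L(T)\ge2\sigma$, by (8);
- $n\ge Jt$, by (6);
- $\mathbb P(\mathcal E_n^c)\le p_1/4$, by (6) and Lemma 3.

For $\sigma_0$ small, we have $\epsilon\le1$ and $J_*\ge\max(1,c\bar L)$.

By Lemma 3 and Markov's inequality, there is a numerical constant $C_1$ such that, on $\mathcal E_n$ and outside an event of probability $p_1/4$,
$$|\hat\pi(\beta)|\le C_1\sqrt{t/n},\qquad\Delta_-\le C_1t/n,\qquad\Delta_+\le C_1Jt/n.\tag{13}$$
So $\mathcal E_n$, the event in (11), and the bounds (12) and (13) hold together with probability at least $p_1/4$. Set $\alpha_0=\min(p_1/4,1/100)$.

**Step 6: conclusion.** Apply Lemma 6 with $\delta\le1/(8\sqrt n)$. Since the risk is less than $\alpha_0$, there is an outcome at which all these events hold and the estimator is correct. At that outcome, with $\hat T$ computed from the letters,
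$$\frac1{2\sqrt n}\le\tau<r_L(\hat T)+\delta\le\sigma_L(T(\hat\pi))+\frac1{4\sqrt n}.$$
By (9), $|F(\hat\pi)|\le4\epsilon^2\sqrt n\le C\sigma^2\sqrt n$.

First take $J=1$. By (10), and because $n/t$ is large,
$$|F(\hat\pi)|\ge2c_1\sqrt{t/n}-2C_1t/n\ge c_1\sqrt{t/n}.$$
Therefore
$$\sqrt{t/n}\le C\sigma^2\sqrt n,\tag{14}$$
which means that $n\ge c\sqrt t/\sigma^2$.

Now take $J=J_*$. By (10), (13) and (14),
$$c_1^2J_*t/n\le\Delta_+\le|F(\hat\pi)|+2C_1\sqrt{t/n}\le C\sigma^2\sqrt n,$$
which means that $n\ge c(\bar Lt/\sigma^2)^{2/3}$. These two bounds and (6) complete the proof. ∎

### Proof of Theorem 4

**(i)** Suppose that a self-adjoint operator has $L+1$ eigenvalues above a positive threshold. The span of the corresponding eigenvectors contains a unit vector $v\perp V$, and the quadratic form at $v$ exceeds the threshold. For such $v$,
$$\langle v,\hat G_Bv\rangle\le\frac1B\sum_s\|Q\hat T_s\|_{HS}^2,\qquad\langle v,\hat U_kv\rangle\le\|Q\hat U_kQ\|_{HS}.$$
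For the first quantity, apply Lemma 2(b) with $\xi_i=Q\phi_{i+1}\otimes\phi_i$. It exceeds $9/b$ with probability at most $e^{-B}$, and $\sum_{B\ge\ln(2/\alpha)}e^{-B}\le\alpha$. For the second, apply Lemma 2(c) with $\xi_i=Q\phi_i$, $b=k$ and $x=\ln(2/\alpha)$.

**(ii)** Let $B$ be the smallest power of two that exceeds $C_1(L+\ln(1/\alpha))$, for a large numerical constant $C_1$. By enlarging $C$, we may assume that $b\ge C_2(\sigma^{-2}+t/\sigma)$, with $C_2$ as large as needed.

Let $w_s$ be the empirical law of $(X_i)_{i\in I_s}$. Apply Lemma 2(b) to each term of (3). With probability at least $1-2e^{-B}$,
$$\Big(\frac1B\sum_s\|\hat T_s-T(w_s)\|_{HS}^2\Big)^{1/2}\le\frac{12}{\sqrt b}.\tag{15}$$

We claim that, with probability at least $1-e^{-p_0^2B/32}$,
$$\mathrm{card}\{s:w_s(g)\ge\sigma/2\}\ge p_0B/4\quad\text{for all $g$ with }|g|\le1\text{ and }\pi(g)\ge\sigma.\tag{16}$$
To prove this, keep only the $B/2$ batches with odd index, and suppose first that they are independent. For $N$ i.i.d. points in $\mathbb R^L$, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt{L/N}+z$, with probability at least $1-e^{-2Nz^2}$. This follows from the Vapnik–Chervonenkis bound (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality. Each half-space in (16) has probability at least $p_0$, by Lemma 4(b). Taking $N=B/2$, $z=p_0/4$ and $C_1$ large, the claim fails with probability at most $e^{-p_0^2B/16}$.

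Now remove the independence assumption. The true law of the odd batches has a density with respect to the product law. This density is a product of fewer than $B/2$ factors of the form
$$\frac{A^{b+1}[x,y]}{\pi_y}\le1+\frac{d(b)}\sigma\le1+\frac{2^{1-C_2/\sigma}}\sigma\le1+2^{1-C_2}.$$
For $C_2$ large, the density is at most $e^{p_0^2B/32}$. This proves the claim.

For $C_1$ large, (15) and (16) hold together with probability at least $1-\alpha$. Let $v\in V$ be a unit vector. Put $u=T^*v/\|T^*v\|$ and $g(\ell)=\langle v,\nu_\ell\rangle\langle u,\mu_\ell\rangle$. Then $|g|\le1$, $\pi(g)=\|T^*v\|\ge\sigma$ and $\|T(w_s)^*v\|\ge w_s(g)$. Therefore
$$\langle v,\hat G_Bv\rangle^{1/2}=\Big(\frac1B\sum_s\|\hat T_s^*v\|^2\Big)^{1/2}\ge\frac{\sqrt{p_0}\,\sigma}4-\frac{12}{\sqrt b}>\frac3{\sqrt b}.$$
This holds for every unit vector of the $L$-dimensional space $V$. Hence $\hat G_B$ has at least $L$ eigenvalues above $9/b$.

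**(iii)** Let $N=Bk\ge n/2$, $x=\ln(1/\alpha)$ and $\xi_i=\phi_i-\mu_{X_i}$. Let $\tilde\mu_i$ be the average of $\mu_{X_{i'}}$ over the other indices $i'$ of the block of $i$. Define
$$\Psi(v,u)=\frac1N\sum_{i\le N}\langle v,\xi_i\rangle\langle u,\tilde\mu_i\rangle.$$
For a unit vector $v\in V$,
$$\langle v,\hat U_kv\rangle=S_\mu(v)+2\Psi(v,v)+S_\xi(v),$$
where $S_\mu$ and $S_\xi$ are obtained from the left-hand side by replacing $\phi_i$ with $\mu_{X_i}$ and with $\xi_i$, respectively.

*The signal.* Let $N_\ell$ be the number of visits to $\ell$ in $X_1,\dots,X_N$, and let $\kappa_\ell$ be the number of maximal runs of $\ell$. By Lemma 3, with probability at least $1-\alpha/4$,
$$N\pi_\ell/2\le N_\ell\le2N\pi_\ell\quad\text{for all }\ell.$$
By the strong Markov property, successive visits to $\ell$ are followed by an exit independently, each with probability at most $1/m$. By Chernoff's bound, the first $\lfloor2N\pi_\ell\rfloor$ visits produce more than $4N\pi_\ell/m$ exits with probability at most $\exp(-2N\sigma/(3m))$. Since $m\le t$, outside a further event of probability $\alpha/4$,
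$$\kappa_\ell\le1+4N\pi_\ell/m\le5N\pi_\ell/m\quad\text{for all }\ell.$$

Put $a_i=\langle v,\mu_{X_i}\rangle$. On a block where the state is constant, $\sum_{i\ne i'}a_ia_{i'}=(k-1)\sum_ia_i^2$. On any other block, this sum is at least $-\sum_ia_i^2$. Each run meets at most two non-constant blocks, so at most $2k\kappa_\ell$ visits to $\ell$ lie in such blocks. Hence
$$S_\mu(v)\ge\frac1N\sum_\ell(N_\ell-4k\kappa_\ell)\langle v,\mu_\ell\rangle^2\ge\Big(\frac12-\frac{20k}m\Big)\gamma(v)\ge\frac{\gamma(v)}4 .$$

*The cross term.* Condition on a hidden path that satisfies the bounds above. Let $v,u\in V$ satisfy $\|v\|=1$ and $\gamma(u)=1$. By Jensen's inequality,
$$\sum_i\langle u,\tilde\mu_i\rangle^2\le\sum_i\langle u,\mu_{X_i}\rangle^2\le2N.$$
Hoeffding's inequality then gives $\mathbb P(|\Psi(v,u)|>z\mid X)\le2e^{-Nz^2/4}$.

The unit spheres of the Euclidean norms $\|\cdot\|$ and $\gamma^{1/2}$ on $V$ each have a $1/4$-net of size at most $9^L$. The supremum of $|\Psi|$ over the two spheres is at most twice its maximum over the nets. So, with probability at least $1-\alpha/4$, all unit vectors $v\in V$ satisfy
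$$2|\Psi(v,v)|\le C\sqrt{(L+x)\gamma(v)/N}\le\gamma(v)/8 .$$
The last inequality uses Lemma 5 and the lower bound on $n$.

*The noise.* The lower bound on $n$ ensures that $B\ge\ln(8/\alpha)$. Apply Lemma 2(c) to $\xi_i/2$. With probability at least $1-\alpha/4$, we have $|S_\xi(v)|\le C\sqrt{x/(Nk)}$ for all unit vectors $v$.

Combining the three bounds with Lemma 5, with probability at least $1-\alpha$,
$$\langle v,\hat U_kv\rangle\ge\frac\sigma{16}-C\sqrt{\frac x{Nk}}\quad\text{for all unit vectors }v\in V.$$
The threshold is also at most $C\sqrt{x/(Nk)}$. It is therefore exceeded once $n$ is a large enough multiple of $x/(k\sigma^2)$, and then $\hat L^U_{\alpha,k}\ge L$. ∎

## Appendix C. Proofs of the preliminary lemmas

We use the standard bound $d(k)\le2^{-\lfloor k/t\rfloor}$, which gives $\sum_{k\ge0}d(k)\le2t$.

### Proof of Lemma 2

For martingale differences $D_i$ in a separable Hilbert space and $r,z>0$, Pinelis (1994, Section 3) proves the two inequalities
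$$\mathbb P\Big(\Big\|\sum_iD_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_i\|D_i\|_\infty^2}\Big)$$
and
$$\mathbb P\Big(\Big\|\sum_iD_i\Big\|\ge r\Big)\le2\exp\Big(-zr+\Big\|\sum_i\mathbb E_{i-1}\big[e^{z\|D_i\|}-1-z\|D_i\|\big]\Big\|_\infty\Big).$$

The first inequality gives (a). Applied conditionally on the past of block $s$, it also gives
$$\mathbb E_{s-1}e^{Z_s/4}\le1+\int_0^\infty\tfrac14e^{u/4}\,2e^{-u/2}\,du=3.$$
Hence the probability in (b) is at most $3^Be^{-9B/4}\le e^{-B}$.

For (c), put $D_s=b^{-1}\sum_{i\ne i'\in I_s}\xi_i\otimes\xi_{i'}$. These are martingale differences with $\|D_s\|_{HS}\le Z_s+1$. For $z\le1/4$, a comparison of power series gives
$$\mathbb E_{s-1}\big[e^{z\|D_s\|_{HS}}-1-z\|D_s\|_{HS}\big]\le(4z)^2(3e^{1/4}-1)\le48z^2.$$
Apply the second inequality with $z=\sqrt{x/(48B)}$ and $r=2\sqrt{48Bx}\le14\sqrt{Bx}$. ∎

### Proof of Lemma 3

The covariance of $\mathbf 1_E(X_1)$ and $\mathbf 1_E(X_{k+1})$ is at most $\pi(E)d(k)$ in absolute value. For $G(\ell)=\nu_\ell\otimes\mu_\ell$,
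$$|\mathbb E\langle G(X_1)-T,\,G(X_{k+1})-T\rangle|=|\mathbb E\langle G(X_1),\,A^kG(X_1)-T\rangle|\le2d(k).$$
Summing over the lags gives the first two bounds. The third follows from the first, because $\hat\pi_\ell\ge\pi_\ell/2$ on $\mathcal E_n$.

For a stationary chain and $|g-\pi(g)|\le1$, Paulin (2015, Theorem 3.4 and Proposition 3.4) gives
$$\mathbb P\big(n|\hat\pi(g)-\pi(g)|\ge r\big)\le2\exp\Big(-\frac{r^2\gamma_{ps}}{8(n+1/\gamma_{ps})\mathrm{Var}_\pi(g)+20r}\Big),$$
where the pseudo-spectral gap satisfies $\gamma_{ps}\ge1/(2t)$. Take $g=\mathbf 1_{\{\ell\}}$ and $r=n\pi_\ell/2$, and sum over $\ell$. ∎

### Proof of Lemma 4

(a) Let $H=\sum_{k\ge0}A^k(g-\pi(g))$. Then $|H|\le4t$ and $H-AH=g-\pi(g)$. The process
$$S_j=\sum_{i\le j}\big(H(X_{i+1})-AH(X_i)\big)=\sum_{i\le j}\big(g(X_i)-\pi(g)\big)+H(X_{j+1})-H(X_1)$$
is a martingale. Its increments are bounded by $8t$, and $|S_b-Z|\le8t$.

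Let $v_j(\ell)=\mathbb E[S_j^2|X_1=\ell]$. For $j\le t$, the second expression for $S_j$ gives $0\le v_j\le100t^2$. Orthogonality of the increments gives $v_{j+j'}=v_j+A^jv_{j'}$. Writing $b=rt+r'$ with $0\le r'<t$, we obtain
$$v_b=\sum_{i=0}^{r-1}A^{it}v_t+A^{rt}v_{r'}\le\pi(v_b)+100t^2\sum_{i\ge0}d(it)\le\mathbb ES_b^2+200t^2=:W.$$
The predictable variation $\langle S\rangle=\sum_{i\le b}v_1(X_i)$ therefore satisfies
$$\mathbb E\langle S\rangle^2\le2\sum_{i\le b}\mathbb E\big[v_1(X_i)\,v_{b-i+1}(X_i)\big]\le2W^2 .$$
The martingale Rosenthal inequality (Burkholder, 1973) states that
$$\mathbb ES_b^4\le C\big(\mathbb E\langle S\rangle^2+\mathbb E\max_{j\le b}|S_j-S_{j-1}|^4\big).$$
Hence $\|S_b\|_4\le C(\|S_b\|_2+t)$, and (a) follows.

(b) It is enough to bound $\mathbb P(Z\ge-b\sigma/2)$ from below. If $\|Z\|_2\le b\sigma/4$, this probability is at least $3/4$ by Chebyshev's inequality.

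Otherwise $\|Z\|_2>t/4$. Then (a) gives $\|Z\|_4\le C\|Z\|_2$, and Hölder's inequality gives $\|Z\|_1\ge c\|Z\|_2$. Since $Z$ is centred,
$$\tfrac12\|Z\|_1=\mathbb EZ_+\le\|Z\|_2\,\mathbb P(Z>0)^{1/2}.$$
Hence $\mathbb P(Z>0)\ge c^2/4$. ∎

### Proof of Lemma 5

Write $A=(1-1/m)I+P/m$. The matrix $P$ is stochastic and preserves $\pi$, so it is a contraction of $L^2(\pi)$. Thus $\|A-I\|\le1/3$ and $\|A^{-1}-I\|\le1/2$.

Let $v\in V$ be a unit vector and put $u=(M^*)^{-1}v$. By (4),
$$1/\sigma\ge\langle v,(T^*)^{-1}v\rangle=\langle u,A^{-1}u\rangle\ge\|u\|^2/2.$$
Hence $\|M^{-1}\|^2=\|(M^*)^{-1}\|^2\le2/\sigma$, and $\gamma(v)=\|Mv\|^2\ge\sigma/2$. ∎

### Proof of Lemma 6

Since $K_h\in L^2(\mathbb R^d)$, the map $\phi$ is continuous, and $\langle\phi(y),\phi(y')\rangle\to0$ as $|y-y'|\to\infty$. Assign to the letters $a$ points $y_a$ that are far apart. Gram–Schmidt orthonormalization then gives orthonormal vectors $e_a$ with $\|\phi(y_a)-e_a\|\le\delta/4$.

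Replace each occurrence of the letter $a$ by an independent uniform point in a small ball around $y_a$. Choose the radius so that $\|\phi(y)-e_a\|\le\delta/2$ on this ball. The new emission densities are bounded and compactly supported.

Each $\phi_{i+1}\otimes\phi_i$ is within $\delta$ of its finite-alphabet counterpart in Hilbert–Schmidt norm. The same therefore holds for $\hat T$ and $T$. The maps $\sigma_L$ and $r_\ell$ are 1-Lipschitz for this norm, which proves the lemma. ∎
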